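\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{defn*}{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Expectation Propagation is mode-seeking in the large-data limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expectation Propagation (EP) fits a Gaussian to a posterior distribution by matching moments, and is commonly said to spread this Gaussian over all the modes. Dehaene and Barthelm\'e proved that, given enough data, EP has a fixed point next to the canonical Gaussian approximation at each mode. They also observed a fixed point that covers two modes, and their results leave open which fixed points the algorithm can stably return.

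We prove the converse of their theorem, in any fixed dimension and without log-concavity. Among fixed points with bounded mean and covariance, those that are stable uniformly in the sample size $n$ are exactly one per local maximum of the expected log-likelihood. This holds for classic EP, and for parallel EP with any step size much larger than $1/n$. For generic models in a smaller class we prove more: at every other fixed point the Jacobian has a positive eigenvalue of order $n$, so no amount of damping can stabilize it. The conclusion depends on the dynamics of EP. The double-loop algorithm, which has the same fixed points and is guaranteed to converge, can be inconsistent on a well-specified model whose expected log-likelihood has a single critical point.
\end{abstract}

\section*{Introduction}

Expectation Propagation \citep{Minka2001} is usually introduced by contrast with variational Bayes. Variational Bayes minimizes $KL(q\|p)$ and settles on one mode of the target $p$. EP is built from projections in the sense of $KL(p\|q)$, and is therefore expected to average over the modes \citep[Section 10.7]{Bishop2006}. But these projections are made one factor at a time, and it is not obvious what they add up to when there are many factors.

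The first general result on this question is due to \citet{DB2018}. They showed that when the current approximation is very concentrated, an EP step is close to a Newton step. They deduced that every sufficiently peaked mode has a fixed point next to it, and that one fixed point is asymptotically exact when the posterior is asymptotically Gaussian. As they point out, this is an existence theorem. It does not describe fixed points whose variance fails to shrink, and such fixed points do occur: on a Gaussian mixture with twenty observations, they found one that straddles both modes. They asked for regions of the parameter space that the iteration must leave, and for a fast variant of EP that always converges.

The other large-data results that we know of also assume log-concavity or a concentrated approximation. \citet{DB2015} bound the error of EP for strongly log-concave factors. \citet{Titterington2011} and \citet{HT2026} expand the update at small variance in simple mixture models, and the Newton argument has been adapted to empirical likelihood \citep{EL2025}. Competition between broad and narrow Gaussians has been analyzed for global minimizers of R\'enyi divergences \citep{Renyi2026}, which is a different problem from finding the attractors of EP. On the dynamical side, \citet{Heskes2002} showed that stable fixed points of belief propagation are local minima of the Bethe energy, and that the converse can fail.

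In this article we identify the stable fixed points of EP in the large-data limit: \emph{they are the ones found by Dehaene and Barthelm\'e}. Stable EP is thus mode-seeking. When the expected log-likelihood has a single local maximum, asymptotic exactness becomes a property of whichever fixed point is stable. An argument based on the energy could not prove this, because the EP energy can have spurious local minima at every large sample size.

The outline is as follows. Section \ref{sec:EP} recalls the algorithm and defines stability. Section \ref{sec:main} gives three deterministic constraints that stability puts on the hybrid distributions, and derives the two main theorems from them. Section \ref{sec:cons} shows that convergent variants of EP lose the guarantee, and explains the fixed point that straddles the modes of a mixture. Section \ref{sec:concl} discusses limitations. The main text outlines the proofs, and Section \ref{sec:proofs} gives them in full.

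\subsection*{Notation and background}

The target is $p_n(x)\propto\prod_{i=0}^n l_i(x)$ on $\R^d$, with $l_i=\exp(-\phi_i)$ and $\psi_n=\sum_{i=0}^n\phi_i$. The factor $l_0$ is a fixed Gaussian prior with precision $Q_0$, and $l_1,\dots,l_n$ are the \emph{sites}. The canonical Gaussian approximation (CGA) at a mode $x_n^\star$ of $p_n$ is $\N(x_n^\star,[\nabla^2\psi_n(x_n^\star)]^{-1})$.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $g$ for the standard Gaussian distribution. A distribution is \emph{isotropic} if it has mean $0$ and covariance $I$. A \emph{quadratic} is a polynomial of degree at most two. $E_h$ is the expectation under a distribution $h$ on $\R^d$, and $\E$ is the expectation over a random site or a random distribution. Constants $C$ do not depend on $n$ or $i$.

\section{From fixed points to stable fixed points\label{sec:EP}}

\subsection*{Classic and parallel EP}

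A \emph{state} of EP is a list of site approximations $f_1,\dots,f_n$. Each is the exponential of a quadratic, up to a constant factor. The global approximation is $q\propto l_0\prod_i f_i$, and the $i$th \emph{hybrid} is $h_i\propto q\,l_i/f_i$. If $h_i$ can be normalized and has finite second moments, let $q_i$ be the Gaussian with the same mean and covariance. The update with step size, or damping factor, $\gamma\in(0,1]$ is
\[
f_i\leftarrow f_i\,(q_i/q)^{\gamma}.
\]
A sweep of \emph{classic EP} updates the sites in the order $1,\dots,n$. A sweep of \emph{parallel EP} updates them all at once. A \emph{fixed point} is a state in which $q_i=q$ for all $i$. We do not require the cavities $q/f_i$ to be integrable.

\subsection*{Standardized coordinates}

Take a reference state with $q=\N(m,V)$, and write $x=m+Sz$ with $S=V^{1/2}$. Let $\nu_i$ be the distribution of $z$ under $h_i$. The reference state is a fixed point exactly when all the $\nu_i$ are isotropic.

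The statistic $t(z)=\big(z,(zz^T-I)/\sqrt2\big)$ has mean zero and identity covariance under $g$. For a distribution $\nu$ and a parameter $\theta=(a,B)$, with $B$ symmetric, put
\[
\Lambda_\nu(\theta)=\log E_\nu e^{\theta\cdot t},\qquad
\nu^\theta=e^{\theta\cdot t-\Lambda_\nu(\theta)}\,\nu .
\]
The Gaussians are the $g^\theta$ with $\theta\in\Theta=\{I-\sqrt2B\succ0\}$. We have $KL(g\|g^\theta)=\Lambda_g(\theta)$, and the sets $K_R=\{\Lambda_g\le R\}$ are compact convex subsets of $\Theta$. The Gaussian with the same mean and covariance as $\nu^\theta$ has parameter
\[
\Pi_\nu(\theta)=(\nabla\Lambda_g)^{-1}\big(E_{\nu^\theta}t\big).
\]
Any other state has the form $(f_ie^{\theta_i\cdot t})_{i\le n}$. We call $\sum_i|\theta_i|$ its \emph{distance} from the reference state. Note that $|\theta_i|$ is the standard deviation under $q$ of the change in $\log f_i$. With $\theta_{-i}=\sum_{j\ne i}\theta_j$, the update reads
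\begin{equation}
\theta_i\leftarrow(1-\gamma)\theta_i+\gamma F_i(\theta_{-i}),\qquad F_i(\theta)=\Pi_{\nu_i}(\theta)-\theta.\label{eq:update}
\end{equation}

\subsection*{Stability}

\citet{DB2018} work with regions that the iteration cannot leave. A fixed point on its own is such a region, so a converse to their theorem has to specify a size.

\begin{defn*}
A fixed point with global approximation $q$ is \emph{$(\delta,R)$-stable} if, from every state at distance at most $\delta$, all updates are defined and every Gaussian $q'$ that the algorithm forms satisfies $KL(q\|q')\le R$. These Gaussians are the successive global approximations and the successive $q_i$.
\end{defn*}

We allow $\delta$ to be arbitrarily small and $R$ arbitrarily large, but neither may depend on $n$. The definition does not ask the iteration to converge. It asks that an error of a small fraction of a standard deviation should not be amplified into an arbitrarily large one.

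We also use the standard notion of \emph{linear instability}: the Jacobian of a sweep has an eigenvalue of modulus greater than $1$.

\section{Asymptotic behavior of the stable fixed points\label{sec:main}}

\subsection{Assumptions}

The $\phi_i$, $i\ge1$, are random $C^3$ functions, normalized by $\phi_i(0)=0$. The model may be misspecified. Let $L=\E\phi_1$ be the expected negative log-likelihood. We assume the following.

\begin{description}
\item[A1.] The pairs $(\phi_i,M_i)$ are i.i.d., where $\E M_1^2<\infty$ and $|\nabla^k\phi_i(x)|\le M_i(1+|x|)^k$ for $k=1,2,3$.
\item[A2.] If $\nabla L(x)=0$ and $\nabla^2L(x)\succeq0$, then $\nabla^2L(x)\succ0$.
\item[A3.] $L$ is not constant on any line.
\end{description}

A1 follows from the smoothness and moment assumptions of \citet{DB2018}. Under moment conditions on the data it holds for probit, logistic and Student regression, and for Gaussian mixtures with unknown means. A2 says that $L$ has only nondegenerate minima and strict saddles. It implies that a bounded set contains finitely many local minima, since a limit of local minima is again a nondegenerate minimum.

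Our second theorem uses a stronger version of A1.

\begin{description}
\item[A4.] The $\phi_i$ are i.i.d., and $\phi_i$ is the sum of a quadratic with square-integrable coefficients and a function $\rho_i$. For a constant $K$, the derivatives of $\rho_i$ of orders $1,2,3$ are bounded by $K$, and $\rho_i(x)-\rho_i(0)\le K+3\log(1+|x|)$.
\end{description}

With bounded covariates, A4 covers Cauchy regression and probit or logistic regression with label noise. With bounded observations, it covers the clutter problem of \citet{Minka2001} and symmetric two-component Gaussian mixtures.

\subsection{What stability says about the hybrids}

A fixed point only constrains the first two moments of each hybrid. Stability constrains the higher moments as well. The three lemmas of this subsection make no assumption on the sites. We write $\Hc$ for any class of the form
\[
\Hc=\big\{\nu\text{ isotropic}:\ E_\nu e^{c|z|^2}\le C\big\},\qquad c,C>0.
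\]
Such a class is compact for weak convergence.

In parallel EP all $n$ sites react to the same perturbation. The total reaction can stay bounded only if the individual reactions cancel on average. Hybrids of opposite skewness or kurtosis do cancel to first order, but the next lemma shows that the cancellation is never complete.

\begin{lem}[Non-Gaussian hybrids cannot cancel]\label{lem:avg}
Let $\nu$ be a random element of $\Hc$. If $\E\,\Pi_\nu(\theta)=\theta$ for all $\theta$ near $0$, then $\nu=g$ almost surely.

Consequently, take any sequence of $(\delta,R)$-stable fixed points of parallel EP with $n\gamma_n\to\infty$. Their standardized hybrids lie in a common class $\Hc$, and the empirical distribution of $\nu_1,\dots,\nu_n$ converges to the point mass at $g$.
\end{lem}

The proof uses an exact differential identity for the precision of $\nu^\theta$, in which the third cumulant appears squared.

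In classic EP the reactions are composed instead of added. A long i.i.d.\ sample contains long runs of nearly identical sites, so we study what happens when one hybrid is used repeatedly.

\begin{lem}[Non-Gaussian hybrids cannot be repeated]\label{lem:rep}
Let $\nu\in\Hc$ have a density, and fix $\gamma\in(0,1]$ and $\delta,R>0$. Consider the recursion
\begin{equation}
\vartheta_0=0,\qquad\vartheta_k=(1-\gamma)\vartheta_{k-1}+\gamma\,\Pi_\nu(\vartheta_{k-1}+e_k).\label{eq:kick}
\end{equation}
Suppose that, for every finite sequence with $\sum_k|e_k|\le\delta$, all the $\Pi_\nu(\vartheta_{k-1}+e_k)$ are defined and lie in $K_R$. Then $\nu=g$.
\end{lem}

When $e_k=0$, the recursion is an EM algorithm \citep{DLR1977}. The function that it increases solves the heat equation, and so has no local maximum at which to stop.

The third lemma applies to every step size. At a fixed point, put $A_i=\cov_{\nu_i}(t)-I$. By \eqref{eq:update}, the Jacobian of a parallel sweep is $(1-\gamma)I+\gamma J$, where $(J\theta)_i=A_i\theta_{-i}$.

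\begin{lem}[Instability that damping cannot cure]\label{lem:skew}
Let $v$ be a unit vector and $\sigma>1$. If
\[
\sum_i v\cdot A_iv>\sigma+\frac1{\sigma-1}\sum_i|A_iv|^2,
\]
then $J$ has a real eigenvalue larger than $\sigma$. The fixed point is then linearly unstable under parallel EP for every $\gamma\in(0,1]$.
\end{lem}

Moment matching forces the block of $A_i$ that corresponds to $z$ to vanish, and the off-diagonal block is the third moment of $\nu_i$ divided by $\sqrt2$. A symmetric matrix with a zero diagonal block and a nonzero off-diagonal block has a positive eigenvalue. Any nonzero average skewness of the hybrids therefore makes the fixed point unstable once $n$ is large.

\subsection{Large-data limit behavior}

For each local minimum $x^\star$ of $L$, the law of large numbers gives a mode $x_n^\star$ of $p_n$ that converges to $x^\star$.

\begin{thm}[The stable fixed points are the modal ones]\label{thm:main}
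Under A1--A3, the following holds with probability one.
\begin{enumerate}
\item[(a)] Let $x^\star$ be a local minimum of $L$. For large $n$ there is a fixed point, which we call the \emph{modal} fixed point of $x^\star$, whose global approximation is within $\Oc(n^{-1/2})$ of the CGA at $x_n^\star$ in total variation. For every $R>0$ there is $\delta>0$ such that, for large $n$, this fixed point is $(\delta,R)$-stable and attracts all states at distance at most $\delta$. This holds for classic and parallel EP with any step size.
\item[(b)] Fix $D,\delta,R>0$. Consider classic EP with a fixed step size, or parallel EP with step sizes satisfying $n\gamma_n\to\infty$. For large $n$, every $(\delta,R)$-stable fixed point with $|m|+|V|\le D$ is the modal fixed point of a local minimum $x^\star$ of $L$ with $|x^\star|\le D$.
\end{enumerate}
\end{thm}

The existence statement in (a) is the theorem of \citet{DB2018}. We prove it again because we need local uniqueness and a larger stable region. Our main result is (b).

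\begin{proof}[Outline of proof]
Along a subsequence, the means and covariances converge to some $(m,V)$. If $V=0$, integration by parts shows that the covariance is of exact order $1/n$ and that the fixed point is modal. If $V\ne0$, Lemmas \ref{lem:avg} and \ref{lem:rep} force the limiting hybrids to be Gaussian. Almost every $\phi_i$ is then quadratic on $m+\operatorname{range}V$. The fixed-point equations make $L$ constant on this subspace, which contradicts A3.
\end{proof}

Theorem \ref{thm:main} does not cover extremely small steps. It also allows a fixed point to attract a neighborhood that shrinks with $n$. For parallel EP on a generic model, both gaps can be closed. Here ``generic'' refers to a finite-dimensional perturbation: adding one quadratic $u$, as small as we like, to every $\phi_i$.

\begin{thm}[Generic models, arbitrary damping]\label{thm:generic}
Assume A4, and that $\nabla^3L\neq0$ almost everywhere, as happens when $L$ is analytic and not quadratic. For Lebesgue-almost every quadratic $u$, the model with sites $\phi_i+u$ has the following property with probability one.

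For every $D$ there is $c>0$ such that, for large $n$, the matrix $J$ has a real eigenvalue larger than $cn$ at every non-modal fixed point with $|m|+|V|\le D$. All these fixed points are linearly unstable under parallel EP for every $\gamma\in(0,1]$. For each $\gamma<1$, the initial states from which parallel EP converges to one of them have Lebesgue measure zero.
\end{thm}

\begin{proof}[Outline of proof]
By Lemma \ref{lem:skew}, it is enough to rule out limit points $(m,V)$ with $V\neq0$ and zero average skewness. For each rank of $V$, the pairs with zero average skewness form a null set. Adding $u$ moves the fixed points but does not move this set, so for almost every $u$ they miss it.
\end{proof}

Suppose that $L$ has a single local minimum and that the CGA is asymptotically exact, for instance under the conditions of \citet{KvdV2012}. By Theorem \ref{thm:main}, \emph{every} bounded stable fixed point then converges to $p_n$ in total variation. Suppose instead that $p_n$ keeps mass near two or more minima. Then \emph{no} bounded stable fixed point approximates its covariance.

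\begin{rem*}
The bound $|m|+|V|\le D$ is often automatic. By Lemma \ref{lem:stein} below, every fixed point satisfies $\sum_iE_{h_i}[x\cdot\nabla\phi_i]=d-E_q[x\cdot\nabla\phi_0]\le C$. Suppose that $x\cdot\nabla\phi_i(x)\ge x^TG_ix-M_i(1+|x|)$, where the matrices $G_i$ are i.i.d.\ with positive definite mean. Since each $h_i$ has mean $m$ and covariance $V$, it follows that for large $n$ all fixed points lie in one bounded set.
\end{rem*}

\section{Consequences of the mode-seeking behavior of EP\label{sec:cons}}

\subsection{Convergent variants of EP can be inconsistent}

The fixed points of EP are the critical points of an energy \citep{Minka2001}. Let $s(x)=(x,xx^T)$, and parameterize Gaussians by $\eta=E_qs$. Put
\[
\Gamma_i(\eta)=\sup_\lambda\Big\{\lambda\cdot\eta-\log\int l_i\,e^{\lambda\cdot s}dx\Big\},\qquad
\mathcal E_n=\Gamma_0+\sum_{i=1}^n(\Gamma_i-\Gamma),
\]
where $\Gamma$ is defined like $\Gamma_i$ with $l_i$ replaced by $1$. The double-loop algorithm \citep{HZ2002,OW2005} replaces the concave term $-n\Gamma$ by its tangent at the current point, minimizes the resulting convex function, and repeats. It decreases the energy at every step, and is the standard remedy when EP oscillates.

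\begin{thm}[The double-loop algorithm can be inconsistent]\label{thm:double}
Let $\bar q$ be any Gaussian on $\R$, and let $\epsilon>0$. There is a well-specified, identifiable model satisfying A1--A3 with the following properties. The true parameter $0$ is the only critical point of $L$, and the CGA is asymptotically exact. Yet $\bar q$ has a neighborhood such that, almost surely for all large $n$, the double-loop algorithm started in this neighborhood converges to an EP fixed point with $KL(\bar q\|q)\le\epsilon$.
\end{thm}

For example, when $\bar q$ is the prior and the algorithm starts there, it returns almost the prior however many data it receives. By Theorem \ref{thm:main}, this fixed point is not uniformly stable under ordinary EP. The instability of EP is thus useful, since it rejects spurious minima of the energy. A convergent variant that only enforces descent may accept them.

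\subsection{The fixed point that covers both modes of a mixture}

The one-parameter version of the mixture example of \citet{DB2018} can be solved explicitly. The likelihood is $\frac12\N(y;x,1)+\frac12\N(y;-x,1)$, the prior is $\N(0,1)$, and the data come from the model at some $x_0>0$. The posterior has mean $0$, and its variance tends to $x_0^2$.

\begin{prop}[A covering fixed point]\label{prop:mix}
Almost surely, for every $n$, this model has a fixed point with $q=\N(0,v_n)$, and $v_n\to v_\infty\in(0,x_0^2)$. For each $n$ it is locally attracting under undamped classic EP, and under parallel EP with $\gamma\le2/(n+1)$. However, for any $\delta$ and $R$, it fails to be $(\delta,R)$-stable for large $n$ under the algorithms of Theorem \ref{thm:main}(b).
\end{prop}

This accounts for what was seen with twenty observations, including the underestimated variance. It also shows that our two restrictions are needed. In Theorem \ref{thm:main}, uniform stability cannot be replaced by local attraction at each $n$. In Theorem \ref{thm:generic}, the perturbation is there to break symmetries like the one that makes every hybrid of this example even.

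\section{Conclusion\label{sec:concl}}

In the large-data limit, the stable fixed points of EP correspond one-to-one to the local maxima of the expected log-likelihood. The Newton picture of \citet{DB2018} was derived for concentrated approximations, and it turns out to describe all of them. Fixed points that cover several modes, or that ignore the data, can persist for all $n$ and can be local minima of the energy. They are not uniformly stable, and in generic models no damping of parallel EP makes them even linearly stable.

Our results have several limits. The dimension is fixed, and the compactness arguments do not say how large $n$ must be. We do not prove that EP converges from an arbitrary start. For classic EP we show that small errors are amplified without bound, which does not exclude a later return to the same fixed point. Finally, we do not know whether a non-modal fixed point of a non-generic model can be uniformly stable under parallel EP with $\gamma_n=\Oc(1/n)$.

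\section*{Supplementary information}

\section{Proofs\label{sec:proofs}}

We prove, in order, the three deterministic lemmas, Theorem \ref{thm:main}, Theorem \ref{thm:generic}, and the two results of Section \ref{sec:cons}.

\subsection{The constraints on the hybrids}

We will use the inequality
\begin{equation}
\Lambda_\nu(\theta)\le\theta\cdot E_{\nu^\theta}t,\label{eq:expmom}
\end{equation}
which restates $KL(\nu^\theta\|\nu)\ge0$. If $\theta$ is bounded and $\Pi_\nu(\theta)\in K_R$, it gives an upper bound on $\Lambda_\nu(\theta)$ that does not depend on $\nu$.

\begin{proof}[Proof of Lemma \ref{lem:avg}]
For $a\in\R^d$ and $s\in\R$ near $0$, put
\[
W(a,s)=\log E_\nu e^{a\cdot z-s|z|^2/2},\qquad\mu=\nabla W,\qquad\Sigma=\nabla^2W,\qquad P=\Sigma^{-1},
\]
where $\nabla$ and $\Delta$ act on $a$. On a neighborhood of $0$ that depends only on $\Hc$, each derivative of $W$ is bounded uniformly in $\nu$, and $I/2\preceq\Sigma\preceq2I$. The hypothesis gives $\E P=(1+s)I$.

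We have $\partial_sW=-\frac12(\Delta W+|\nabla W|^2)$. Differentiating twice in $a$ gives $\mathcal D\Sigma=-\Sigma^2$, where $\mathcal D=\partial_s+\frac12\Delta+\mu\cdot\nabla$. This is the covariance equation of stochastic localization \citep{Eldan2013}. Since $\partial P=-P(\partial\Sigma)P$ and $\partial^2P=-P(\partial^2\Sigma)P+2P(\partial\Sigma)P(\partial\Sigma)P$, we obtain
\begin{equation}
\mathcal D\tr P=d+\sum_{j=1}^d\big|P^{1/2}(\partial_j\Sigma)P\big|^2\ \ge\ d+\tfrac18|\nabla\Sigma|^2.\label{eq:sumrule}
\end{equation}
Take expectations at $s=0$. The hypothesis gives $\E\,\partial_s\tr P=d$, $\E\,\Delta\tr P=0$ and $\E\,a\cdot\nabla\tr P=0$. Therefore
\[
\tfrac18\,\E|\nabla\Sigma|^2\le\E\big[(\mu-a)\cdot\nabla\tr P\big]\le C\,\E\big[|\mu-a|\,|\nabla\Sigma|\big].
\]
By Cauchy--Schwarz, $\E|\nabla\Sigma|^2\le C\,\E|\mu-a|^2$.

Let $N(r)=\sup_{|a|\le r}\E|\nabla\Sigma(a,0)|^2$. Since $\nu$ is isotropic, $\mu-a$ and its first derivative vanish at $a=0$, and its second derivative is $\nabla\Sigma$. Taylor's formula with integral remainder gives $\E|\mu-a|^2\le r^4N(r)$ for $|a|\le r$. Thus $N(r)\le Cr^4N(r)$, and $N(r)=0$ for small $r$. Almost surely, $W(a,0)=|a|^2/2$ near $0$, which means that $\nu=g$.

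Now take a $(\delta,R)$-stable fixed point of parallel EP, with $n\ge2$. For $|\theta|\le\delta/2$, start from $\theta_i=\theta/(n-1)$ for all $i$. This state is at distance at most $\delta$, and $\theta_{-i}=\theta$ for all $i$. Hence $\Pi_{\nu_i}(\theta)\in K_R$. Applying \eqref{eq:expmom} to $\theta=(0,cI)$, with $c>0$ small, puts all the $\nu_i$ in a class $\Hc$ that depends only on $d,\delta,R$.

After one sweep the global approximation has parameter
\[
(1-\gamma)\frac n{n-1}\theta+\gamma\sum_iF_i(\theta)\in K_R .
\]
So $|n^{-1}\sum_iF_i(\theta)|\le C/(n\gamma)$. For small $\theta$, the map $\nu\mapsto\Pi_\nu(\theta)$ is continuous on the compact set $\Hc$. If $n\gamma_n\to\infty$, every limit point of the empirical distributions therefore satisfies the hypothesis of the first part.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
Suppose that $\nu\ne g$, and put $U=\Lambda_\nu-\Lambda_g$. Let $\mathcal R$ be the set of points that \eqref{eq:kick} can reach with $\sum|e_k|\le\delta/2$. By convexity, $\mathcal R\subset K_R$. One more step with $|e_k|\le\delta/2$ is always allowed, so $\Lambda_\nu$ is finite on the $\delta/2$-neighborhood of $\mathcal R$. Thus $U$ and $\Pi_\nu$ are real-analytic near the compact set $\overline{\mathcal R}$.

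\emph{Steps with $e_k=0$ increase $U$.} For $\vartheta\in\overline{\mathcal R}$, the function
\[
\zeta\mapsto\Lambda_\nu(\vartheta)+\nabla\Lambda_\nu(\vartheta)\cdot(\zeta-\vartheta)-\Lambda_g(\zeta)
\]
is at most $U(\zeta)$, with equality at $\zeta=\vartheta$. It is strictly concave and is maximized at $\Pi_\nu(\vartheta)$. The step therefore increases $U$ strictly, unless $\Pi_\nu(\vartheta)=\vartheta$, that is, unless $\nabla U(\vartheta)=0$. Along an orbit of such steps, $U$ increases to its value at any accumulation point $\zeta$. By continuity, a step from $\zeta$ does not increase $U$, so $\zeta$ is a critical point.

\emph{$U$ has no local maximum in $\overline{\mathcal R}$.} Suppose that it has one at $\zeta$, with $g^\zeta=\N(m_0,V_0)$. Evaluated at the Gaussian $\N(m,V_0+\tau I)$, the function $e^U$ equals
\[
w(m,\tau)=\int\frac{\N(z;m,V_0+\tau I)}{g(z)}\,d\nu(z).
\]
Near $(m_0,0)$ it solves $\partial_\tau w=\frac12\Delta_mw$. By the strong maximum principle \citep[Section 2.3]{Evans2010}, a solution with a local maximum at $(m_0,0)$ is constant near that point for $\tau\le0$. So the Laplace transforms of $\nu^\zeta$ and $g^\zeta$ agree near $0$. This gives $\nu=g$, which we have excluded.

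\emph{Conclusion.} Follow steps with $e_k=0$, and let $\zeta$ be an accumulation point. Since $\nu$ has a density, $\cov_{\nu^\zeta}(t)$ is invertible. The map $e\mapsto(1-\gamma)\zeta+\gamma\Pi_\nu(\zeta+e)$ thus sends every neighborhood of $0$ onto a neighborhood of $\zeta$. Hence there is an arbitrarily small $e$ whose image has $U>U(\zeta)$. By continuity, the same $e$ works from a point of the orbit close enough to $\zeta$.

Take that step, and then resume with $e_k=0$. The new orbit accumulates at a critical point with a strictly larger value of $U$. Repeat the construction, with $|e|\le2^{-j-1}\delta$ at the $j$th stage. We obtain critical points in $\overline{\mathcal R}$ with infinitely many distinct values. But a real-analytic function takes finitely many values on the critical points in any compact set \citep{SS1972}. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:skew}]
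We reduce the eigenvalue problem to a small symmetric matrix, in the manner of the zeta-function formula of \citet{WF2009}. Since $A_i\succeq-I$, for $\tau>1$ we can define
\[
\Phi(\tau)=I-\sum_iA_i(\tau I+A_i)^{-1}.
\]
For a real number $a\ge-1$,
\[
\frac a{\sigma+a}=\frac a\sigma-\frac{a^2}{\sigma(\sigma+a)}\ge\frac a\sigma-\frac{a^2}{\sigma(\sigma-1)} .
\]
The hypothesis therefore gives $v\cdot\Phi(\sigma)v<0$. Since $\Phi(\tau)\to I$ as $\tau\to\infty$, there are $\tau>\sigma$ and $w\neq0$ with $\Phi(\tau)w=0$. Put $\theta_i=(\tau I+A_i)^{-1}A_iw$. Then $\sum_i\theta_i=w$ and $\tau\theta_i=A_i(w-\theta_i)$, so $J\theta=\tau\theta$. The Jacobian of the damped sweep has the eigenvalue $1+\gamma(\tau-1)>1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\mathcal X$ be the set of pairs $(\phi,M)$ that satisfy the bounds in A1. It is a Polish space for locally uniform convergence of $\phi$ and its first three derivatives, together with convergence of $M$. We work on the event of probability one on which:
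\begin{itemize}
\item $\psi_n/n\to L$ locally uniformly, with its first two derivatives;
\item $n^{-1}\sum_{i\le n}M_i^2$ converges, so that $\max_{i\le n}M_i=o(\sqrt n)$;
\item the empirical distribution of the $(\phi_i,M_i)$ converges weakly to their law;
\item every open subset of $\mathcal X$ of positive probability contains arbitrarily long runs of consecutive $(\phi_i,M_i)$.
\end{itemize}
The last property only needs to be checked on a countable base of open sets.

For $m$ in a bounded set, let $r_i(x)=\nabla\phi_i(x)-\nabla\phi_i(m)-\nabla^2\phi_i(m)(x-m)$. Treating $|x-m|\le1$ and $|x-m|>1$ separately, A1 gives
\begin{equation}
\begin{gathered}
|\nabla\phi_i(x)-\nabla\phi_i(m)|\le CM_i|x-m|,\qquad|r_i(x)|\le CM_i\min(|x-m|,|x-m|^2),\\
|\nabla^2\phi_i(x)-\nabla^2\phi_i(m)|\le CM_i(|x-m|+|x-m|^2).
\end{gathered}\label{eq:taylor}
\end{equation}

\subsubsection{The fixed-point equations}

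The use of Stein's identity and the Cram\'er--Rao bound in the next lemma follows \citet{DB2018}.

\begin{lem}\label{lem:stein}
At a fixed point with $q=\N(m,V)$, write $-\log f_i=b_i\cdot(x-m)+\frac12(x-m)^TT_i(x-m)$. Then
\begin{gather}
b_i=E_{h_i}\nabla\phi_i,\qquad T_iV=E_{h_i}\big[\nabla\phi_i\,(x-m)^T\big],\qquad T_i\preceq E_{h_i}\nabla^2\phi_i,\label{eq:stein}\\
\nabla\phi_0(m)+\sum_ib_i=0,\qquad Q_0+\sum_iT_i=V^{-1}.\label{eq:sum}
\end{gather}
\end{lem}

\begin{proof}
Equation \eqref{eq:sum} restates $q\propto l_0\prod f_i$. The score of the hybrid is
\[
\chi=-\nabla\log h_i=(V^{-1}-T_i)(x-m)+\nabla\phi_i-b_i .
\]
It grows at most linearly, its derivative grows at most quadratically, and $h_i$ has mean $m$ and covariance $V$. Integration by parts under $h_i$ therefore gives $E\chi=0$, $E[\chi(x-m)^T]=I$ and $E[\chi\chi^T]=E\nabla\chi$. The first two identities are the equalities in \eqref{eq:stein}. The covariance of $\chi-V^{-1}(x-m)$ equals $E\nabla\chi-V^{-1}=E\nabla^2\phi_i-T_i$, which gives the inequality.
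\end{proof}

\subsubsection{Modal fixed points: proof of (a)}

Take as reference the state in which $-\log f_i$ is the second-order Taylor polynomial of $\phi_i$ at $x_n^\star$. Its global approximation is the CGA, whose covariance is of exact order $1/n$ by A2. Its standardized hybrids are $\nu_i\propto g\,e^{-\varrho_i}$, where \eqref{eq:taylor} gives
\[
|\varrho_i(z)|\le CM_i\min\big(n^{-1}|z|^2,\ n^{-3/2}|z|^3\big).
\]
For large $n$ and all $i\le n$, it follows that $|e^{-\varrho_i}-1|\le CM_in^{-3/2}|z|^3e^{|z|^2/10}$.

For $|\theta|\le1/2$, the precision of $g^\theta$ is at least $1-1/\sqrt2>1/5$. The moments of $\nu_i^\theta$ and $g^\theta$ of order at most four therefore differ by $\Oc(M_in^{-3/2})$. Hence, on this ball, $F_i$ and its derivative are bounded by $\epsilon_i=CM_in^{-3/2}$. Put $\epsilon=\sum\epsilon_i=\Oc(n^{-1/2})$.

The undamped parallel sweep maps the set $\mathcal B=\{\sum|\theta_i|\le1/2\}$ into $\{\sum|\theta_i|\le\epsilon\}$, with Lipschitz constant $\epsilon$. So \emph{$\mathcal B$ contains exactly one fixed point}. This is the modal fixed point. Its global approximation is $g^\theta$ with $|\theta|\le\epsilon$, which is within $\Oc(\epsilon)$ of $g$ in total variation.

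Start at distance $\delta'\le1/4$ from this fixed point, measured in the present coordinates. A parallel sweep multiplies the distance by at most $1-\gamma+\gamma\epsilon$. A classic sweep stays in $\mathcal B$, since the update of site $i$ adds at most $\epsilon_i$ to $\sum_j|\theta_j|$. During that sweep the largest distance $N$ satisfies $N\le\delta'+\gamma\epsilon N$. At its end the distance is at most $(1-\gamma)\delta'+\gamma\epsilon\delta'/(1-\epsilon)$.

Both algorithms therefore converge geometrically, and all the Gaussians that they form have parameters within $C\delta'$ of that of the fixed point. Finally, standardizing by the fixed point instead of the CGA changes distances by a factor $1+o(1)$. This proves (a).

\subsubsection{Fixed points with vanishing covariance}

\begin{lem}\label{lem:narrow}
Assume A1 and A2. Take fixed points, along a subsequence of $n$, with $m\to x^\star$ and $V\to0$. Then $x^\star$ is a local minimum of $L$, and for large $n$ they are its modal fixed points.
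\end{lem}

\begin{proof}
By \eqref{eq:taylor}--\eqref{eq:sum},
\begin{gather}
\nabla\psi_n(m)=-\sum_iE_{h_i}r_i=\Oc(n|V|),\qquad0\prec V^{-1}\preceq\nabla^2\psi_n(m)+Cn|V|^{1/2}I,\label{eq:n1}\\
I=\nabla^2\psi_n(m)V+\sum_iE_{h_i}\big[r_i\,(x-m)^T\big].\label{eq:n2}
\end{gather}
Dividing \eqref{eq:n1} by $n$ gives $\nabla L(x^\star)=0$ and $H:=\nabla^2L(x^\star)\succeq0$. By A2, $H\succ0$.

We now bound the sum in \eqref{eq:n2}, with no assumption on the condition number of $V$. The score of $\nu_i$ is
\[
-\nabla\log\nu_i(z)=z+S(\nabla\phi_i-b_i)-ST_iS\,z,\qquad ST_iS=S\,E_{\nu_i}\big[(\nabla\phi_i-b_i)z^T\big].
\]
By \eqref{eq:taylor}, it differs from $z$ by at most $C_1M_i|V|(1+|z|)$. If $C_1M_i|V|\le1/2$, then $\log(\nu_i(0)/\nu_i(z))$ lies between $|z|^2/4-|z|/2$ and $3|z|^2/4+|z|/2$. In that case $E_{\nu_i}|z|^3\le C$, and the $i$th term is at most $CM_i|V|^{3/2}$. Otherwise the $i$th term is at most $CM_i|V|\le CM_i^2|V|^2$.

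The sum is therefore $\Oc(n|V|^{3/2})$, and $V=[\nabla^2\psi_n(m)]^{-1}+\Oc(|V|^{3/2})$. Since $V\to0$, this gives $nV\to H^{-1}$. Then \eqref{eq:n1} gives $m-x_n^\star=\Oc(1/n)$.

For large $n$, every site now satisfies $C_1M_i|V|\le1/2$. By \eqref{eq:stein},
\[
|b_i-\nabla\phi_i(m)|\le CM_in^{-1},\qquad|T_i-\nabla^2\phi_i(m)|\le CM_in^{-1/2}.
\]
In the coordinates of the proof of (a), this means $|\theta_i|\le CM_in^{-3/2}$. The fixed point lies in $\mathcal B$, so it is the modal one.
\end{proof}

\subsubsection{Fixed points with non-vanishing covariance: proof of (b)}

Suppose that (b) fails for infinitely many $n$. Pass to a subsequence along which the offending fixed points satisfy $(m_n,S_n)\to(m,S)$. By Lemma \ref{lem:narrow}, $S\neq0$. The matrix $S$ may be singular. We write $\nu_{i,n}$ for the standardized hybrids.

\paragraph{Step 1: the $\nu_{i,n}$ with $i<n$ lie in a common class $\Hc$.}
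For parallel EP this is part of Lemma \ref{lem:avg}. For classic EP, let $|e|\le\delta/2$ and start from $\theta_i=-e$, $\theta_n=e$, with all other $\theta_j$ equal to zero. The updates before site $i$ change nothing, and site $i$ sees $\theta_{-i}=e$. So $\Pi_{\nu_{i,n}}(e)\in K_R$, and \eqref{eq:expmom} applies as before.

\paragraph{Step 2: limits of hybrids.}
For a given $\phi$, at most one isotropic distribution has a density of the form
\begin{equation}
\exp\big(-\phi(m+Sz)+\text{quadratic in }z\big).\label{eq:form}
\end{equation}
Indeed, two such distributions have a quadratic log-ratio and the same first two moments, so the sum of their two $KL$ divergences is zero. We call this distribution $\nu[\phi]$ when it exists.

We claim that if $i_n<n$ and $(\phi_{i_n},M_{i_n})\to(\phi,M)$, then $\nu[\phi]$ exists and $\nu_{i_n,n}\to\nu[\phi]$. The density of $\nu_{i,n}$ is proportional to
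\[
\exp\big(-\tfrac12|z|^2-\phi_i(m_n+S_nz)+S_nb_i\cdot z+\tfrac12z^TS_nT_iS_nz\big).
\]
By \eqref{eq:stein}, both $S_nb_i$ and $S_nT_iS_n=S_nE_{\nu_{i,n}}[\nabla\phi_i\,z^T]$ are bounded by $CM_i$. Along a further subsequence these coefficients converge, and $\nu_{i_n,n}$ converges in $\Hc$. The unnormalized densities converge locally uniformly, so the limit has the form \eqref{eq:form}. Uniqueness proves the claim.

\paragraph{Step 3: the limiting hybrids are Gaussian.}
The empirical distributions of the triples $(\phi_i,M_i,\nu_{i,n})$, $i<n$, are tight on $\mathcal X\times\Hc$. Pass to a subsequence along which they converge to the law of a triple $(\phi,M,\nu)$. The pair $(\phi,M)$ is distributed as $(\phi_1,M_1)$. Each point in the support of the limit is a limit of atoms, so Step 2 gives $\nu=\nu[\phi]$ almost surely.

We show that $\nu=g$ almost surely. For parallel EP this is Lemma \ref{lem:avg}.

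For classic EP, fix a point $(\phi^\circ,M^\circ)$ in the support of $(\phi_1,M_1)$. Choose runs $i_n+1,\dots,i_n+k_n<n$, with $k_n\to\infty$, on which the pairs converge uniformly to this point. By Step 2, $\nu_{i_n+k,n}\to\nu^\circ:=\nu[\phi^\circ]$ for each $k$. Given $e_1,\dots,e_\ell$ with $\sum|e_k|\le\delta/4$, start from
\[
\theta_{i_n+k}=-e_k\quad(k\le\ell),\qquad\theta_n=\sum_ke_k,\qquad\theta_j=0\ \text{ otherwise}.
\]
The global approximation is unperturbed, and nothing changes before the run. Along the run, \eqref{eq:update} shows that its parameter evolves by
\[
\vartheta_0^n=0,\qquad\vartheta_k^n=(1-\gamma)\vartheta_{k-1}^n+\gamma\,\Pi_{\nu_{i_n+k,n}}(\vartheta_{k-1}^n+e_k).
\]

We pass to the limit by induction on $k$. Suppose that $\zeta_n=\vartheta_{k-1}^n+e_k$ converges to $\zeta$. Changing $e_k$ by at most $\delta/4$ keeps the initial state at distance at most $\delta$, and does not affect $\vartheta_{k-1}^n$. By stability and \eqref{eq:expmom}, $\Lambda_{\nu_{i_n+k,n}}$ is therefore bounded above, uniformly in $n$, on the ball of radius $\delta/4$ around $\zeta_n$. So the functions $(1+|t|)e^{\zeta_n\cdot t}$ are uniformly integrable under the $\nu_{i_n+k,n}$. It follows that $\Pi_{\nu_{i_n+k,n}}(\zeta_n)\to\Pi_{\nu^\circ}(\zeta)$, and that this limit lies in $K_R$.

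Thus $\nu^\circ$ satisfies the hypothesis of Lemma \ref{lem:rep} with $\delta/4$ in place of $\delta$, and $\nu^\circ=g$. This holds at every point of the support, so $\nu=g$ almost surely.

\paragraph{Step 4: the contradiction.}
Since $\nu[\phi]=g$, equation \eqref{eq:form} shows that $z\mapsto\phi(m+Sz)$ is almost surely quadratic. Hence so is $\tilde L(z)=L(m+Sz)$.

By \eqref{eq:sum}, $n^{-1}\sum b_i\to0$ and $n^{-1}\sum T_iV_n\to0$. By \eqref{eq:stein}, the terms of these averages are bounded by $CM_i$, so the term $i=n$ is negligible. The other terms are continuous functions of $(\phi_i,M_i,\nu_{i,n},m_n,S_n)$, and they are uniformly integrable because $n^{-1}\sum M_i^2$ is bounded. In the limit,
\[
E_g\nabla L(m+Sz)=0,\qquad E_g\big[\nabla L(m+Sz)\,z^T\big]S=0.
\]
Multiply on the left by $S$. Since $\tilde L$ is quadratic, we get $\nabla\tilde L(0)=0$ and $(\nabla^2\tilde L)S=0$. The Hessian $\nabla^2\tilde L$ also vanishes on $\ker S$, so it is zero. Thus $L$ is constant on $m+\operatorname{range}S$, which contradicts A3. \qed

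\subsection{Proof of Theorem \ref{thm:generic}}

\paragraph{Step 1: hybrids as functions of $(m,V)$.}
We may assume that $\rho_i(0)=0$. The functions $\rho$ allowed by A4 then have compact closure $\mathcal K$ for locally uniform convergence with two derivatives. For $\rho\in\mathcal K$, $V\succeq0$ and $S=V^{1/2}$, consider the exponential family with densities proportional to $e^{\theta\cdot t(z)-\rho(m+Sz)}g(z)$.

All moments are finite for $\theta\in\Theta$, because $\rho$ is Lipschitz. For $\theta\notin\Theta$ the integral of $|z|^2$ is infinite, because $e^{-\rho(m+Sz)}\ge c(1+|z|)^{-3}$. The family is therefore steep. The mean map of a minimal steep family is a bijection from the interior of the parameter space onto the interior of the convex support \citep[Proposition 3.3 and Theorem 3.6]{Brown1986}. So the family has a unique isotropic member $\nu[\rho;m,V]$, and its parameter lies in $\Theta$.

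By the implicit function theorem, this parameter and its derivative in $(m,S)$ are continuous in $(\rho,m,S)$. By compactness, for bounded $(m,V)$ all these distributions lie in one class $\Hc$, and their moments are Lipschitz in $(m,S)$, uniformly in $\rho$. At a fixed point, $\nu_i=\nu[\rho_i;m,V]$, \emph{whatever the quadratic $u$}.

With $\nu=\nu[\rho_1;m,V]$ and $x=m+Sz$, define
\[
\bar b(m,V)=\E E_\nu\nabla\phi_1(x),\qquad Y(m,V)=\E E_\nu\big[\nabla\phi_1(x)(x-m)^T\big],\qquad\kappa(m,V)=\E E_\nu(x-m)^{\otimes3}.
\]
For $1\le r\le d$, let $\mathcal M_r$ be the manifold of pairs $(m,V)$ with $V\succeq0$ of rank $r$. Its dimension is $d+dr-r(r-1)/2$. The square root and the pseudo-inverse $V^+$ are smooth on $\mathcal M_r$. In particular, $\bar b$ and $Y$ are locally Lipschitz there.

\paragraph{Step 2: the zeros of $\kappa$ form a null set in $\mathcal M_r$.}
Partition $\mathcal M_r$ into connected leaves according to the affine subspace $\mathcal A=m+\operatorname{range}V$. By uniqueness, $\nu$ is the product of a distribution on $\operatorname{range}S$ and a standard Gaussian on $\ker S$. So on each leaf, $x$ follows the member with mean $m$ and covariance $V$ of one fixed exponential family on $\mathcal A$, with densities $\exp(-\rho_1+\text{quadratic})$.

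The third moments of this member are analytic in $(m,V)$. By the holomorphic implicit function theorem and the compactness of $\mathcal K$, they extend, with a uniform bound, to a complex neighborhood of each point that does not depend on $\rho_1$. Hence $\kappa$ is analytic on each leaf.

Next we expand $\kappa(m,\epsilon^2V)$ as $\epsilon\to0$. The remainder $\varrho$ of the second-order Taylor expansion of $\rho_1(m+\epsilon Sz)$ satisfies
\[
|\varrho|\le C\min(\epsilon^2|z|^2,\epsilon^3|z|^3),\qquad\epsilon^{-3}\varrho\to\tfrac16\nabla^3\rho_1(m)[Sz,Sz,Sz].
\]
As in the proof of Theorem \ref{thm:main}(a), multiplying $g^\theta$ by $e^{-\varrho}$ changes its moments by $\Oc(\epsilon^3)$. So the isotropic member is proportional to $g\,e^{\theta\cdot t-\varrho}$ with $\theta=\Oc(\epsilon^3)$. Its third moments are the expectations of the third Hermite polynomials, which are orthogonal to $1$ and $t$ under $g$. They therefore equal $-\epsilon^3\nabla^3\rho_1(m)[S\cdot,S\cdot,S\cdot]+o(\epsilon^3)$, and they are bounded by $C\epsilon^3$. By dominated convergence,
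\[
\epsilon^{-6}\kappa(m,\epsilon^2V)\to-\nabla^3L(m)[V\cdot,V\cdot,V\cdot].
\]

For almost every $m$ the cubic form $\nabla^3L(m)$ is nonzero, and a nonzero cubic form has a nonzero restriction to almost every subspace of dimension $r$. So on almost every leaf $\kappa$ is not identically zero, and its zeros in that leaf form a null set. Fubini's theorem completes the step.

\paragraph{Step 3: the choice of $u$.}
Write $u(x)=\beta\cdot x+\frac12x^TGx$. Call $u$ \emph{bad} if some $(m,V)$ with $V\ne0$ satisfies $\kappa(m,V)=0$ and
\begin{equation}
\bar b(m,V)+\beta+Gm=0,\qquad Y(m,V)+GV=0.\label{eq:pop}
\end{equation}
Let $P=VV^+$ and $X=-YV^+$. Then \eqref{eq:pop} gives $GP=X$. With $Z=(I-P)G(I-P)$, it follows that
\[
G=X+X^T-\tfrac12(PX+X^TP)+Z,\qquad\beta=-\bar b-Gm .
\]
These formulas define a locally Lipschitz map on the manifold of triples $(m,V,Z)$, where $(m,V)\in\mathcal M_r$ and $Z$ is symmetric with $ZV=0$. This manifold has dimension
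\[
d+dr-\frac{r(r-1)}2+\frac{(d-r)(d-r+1)}2=d+\frac{d(d+1)}2,
\]
which is the dimension of the space of pairs $(\beta,G)$. By Step 2, the bad quadratics lie in the images of null sets under these $d$ maps. They therefore form a null set.

Moreover, by Sard's theorem applied to $x\mapsto\nabla L(x)+Gx$, the critical points of $L+u$ are all nondegenerate for almost every $u$. Fix a $u$ that has this property and is not bad. The perturbed model satisfies A1 and A2, which is all that Theorem \ref{thm:main}(a) and Lemma \ref{lem:narrow} use.

\paragraph{Step 4: the eigenvalue.}
Almost surely, the empirical versions of $\bar b$, $Y$, $\kappa$ and $\E\cov_\nu(t)$ converge uniformly on bounded sets of $(m,V)$. This is the uniform law of large numbers for continuous functions with an integrable envelope.

Suppose that no $c>0$ has the stated property. Then along a subsequence there are non-modal fixed points at which all real eigenvalues of $J$ are at most $o(n)$, and whose means and covariances converge to some $(m,V)$. By Lemma \ref{lem:narrow}, $V\neq0$. By Lemma \ref{lem:stein}, $(m,V)$ satisfies \eqref{eq:pop}. Since $u$ is not bad, $\kappa(m,V)\ne0$.

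Thus $n^{-1}\sum A_i$ converges to a symmetric matrix with a zero diagonal block and a nonzero off-diagonal block. Let $v$ be a unit eigenvector with eigenvalue $\alpha>0$. We have $\sum v\cdot A_iv=\alpha n+o(n)$, and $\sum|A_iv|^2\le Cn$ by Step 1. For large $n$, Lemma \ref{lem:skew} applies with $\sigma=\alpha n/2$. This is a contradiction.

\paragraph{Step 5: almost every initial state.}
We follow the method of \citet{Lee2016}. Fix a large $n$ and $\gamma<1$. By Step 1, the parallel sweep is defined exactly on the open convex set where the Gaussian part of each hybrid has positive definite precision, and it is analytic there.

Take $f_i=e^{-s|x|^2/2}$ for all $i$, and let $s\to\infty$. In standardized coordinates the $F_i$ and their derivatives tend to $0$, so the Jacobian determinant of the sweep tends to a power of $1-\gamma$. This analytic function is thus nonzero almost everywhere, and the preimage of a null set under the sweep is a null set.

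At a linearly unstable fixed point, split the state space into the generalized eigenspaces $E^+$ and $E^-$ of the Jacobian, for eigenvalues of modulus greater than $1$ and at most $1$. Choose norms in which the Jacobian expands $E^+$ by a factor at least $\lambda_+>1$, and $E^-$ by a factor at most $\lambda_-<\lambda_+$. Consider two distinct orbits that stay forever in a small ball around the fixed point. If the $E^+$ component of their difference were at least as large as the $E^-$ component, it would remain so and would grow geometrically, which is impossible. The points whose orbits stay in the ball therefore lie on a Lipschitz graph over $E^-$, and form a null set.

Countably many of these balls cover all the unstable fixed points. An orbit that converges to one of them eventually stays in one of the balls. Its initial state thus lies in a countable union of iterated preimages of null sets. \qed

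\subsection{Proof of Theorem \ref{thm:double}}

\paragraph{The model.}
Let $b\ge0$ be a nonzero smooth function with compact support in $(1,2)$. Put $w=c\,b'''/(\bar q\tanh)$, with $c>0$ small enough that $|w|\le1/2$. Then $E_{\bar q}[x^jw\tanh x]$ is zero for $j=0,1,2$ and nonzero for $j=3$. For $\omega\ge1$, define
\[
\xi(x)=\tfrac12\tanh(x)\Big(\omega^{-1},\ w(x),\ \sqrt{1-w(x)^2}\cos\omega x,\ \sqrt{1-w(x)^2}\sin\omega x\Big).
\]
We have $|\xi(x)|^2=\frac14(1+\omega^{-2})\tanh^2x\le\frac12$. An observation is a point $y$ of the unit sphere of $\R^4$, with density $l_y(x)=1+\xi(x)\cdot y$ with respect to the uniform distribution. The first coordinate of $\xi$ is injective, so the model is identifiable. The true parameter is $0$, so the data are uniform.

A1 holds with constant $M_i$. Writing $y^{(j)}$ for the coordinates of $y$,
\[
L(x)=\sum_{k\ge1}\frac{\E\big[(y^{(1)})^{2k}\big]}{2k}\,|\xi(x)|^{2k}.
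\]
So $0$ is the only critical point of $L$, and $L''(0)>0$. This gives A2 and A3. Since $\xi$ takes values in a compact subset of the open unit ball, $n^{-1}\sum_{i\ge1}\phi_i\to L$ uniformly on $\R$. The posterior mass outside any neighborhood of $0$ is thus exponentially small, and Taylor expansion at the mode shows that the CGA is asymptotically exact.

\paragraph{A spurious minimum of the energy.}
Let $\Gamma_y$ be the function $\Gamma_i$ associated with the site $l_y$, and let $\bar\eta=E_{\bar q}s$. By the Riemann--Lebesgue lemma, as $\omega\to\infty$ the integral $\int l_ye^{\lambda\cdot s}dx$ converges to the same integral for
\[
l_y^\infty(x)=1+\tfrac12y^{(2)}w(x)\tanh x .
\]
The convergence holds with all derivatives in $\lambda$, locally uniformly in $\lambda$ and uniformly in $y$. Hence $\Gamma_y\to\Gamma_y^\infty$ in $C^2$ near $\bar\eta$, uniformly in $y$.

The density $\bar q\,l_y^\infty$ has the same mean and variance as $\bar q$. So $\Gamma_y^\infty-\Gamma$ has zero gradient at $\bar\eta$. In standardized coordinates, the covariance of $t$ under this density is $I+y^{(2)}A$. Here $A$ is a fixed symmetric $2\times2$ matrix with $A_{11}=0$ and $A_{12}\ne0$, so it is invertible. Since $y^{(2)}$ is symmetric, the Hessian of $\E\Gamma_y^\infty-\Gamma$ at $\bar\eta$, in these coordinates, is
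\[
\E\big(I+y^{(2)}A\big)^{-1}-I=\E\big(I-(y^{(2)})^2A^2\big)^{-1}-I\succ0 .
\]

We can therefore choose closed balls $\mathcal B'\subset\mathcal B$ centered at $\bar\eta$ such that $KL(\bar q\|\cdot)\le\epsilon$ on $\mathcal B$, and such that $\E\Gamma_y^\infty-\Gamma$ has two properties. It is strongly convex on $\mathcal B$, and its maximum on $\mathcal B'$ is less than its minimum on $\partial\mathcal B$. Both properties survive small $C^2$ perturbations. They hold for $\E\Gamma_y-\Gamma$ once we fix a large $\omega$. By the uniform law of large numbers, they hold for $\mathcal E_n/n$, almost surely for all large $n$.

\paragraph{The double-loop iteration.}
Let $\mathsf D$ be the Bregman divergence of $\Gamma$. The iterate $\eta_{k+1}$ minimizes the strictly convex function $\mathcal E_n+n\mathsf D(\cdot,\eta_k)$. This function is at least $\mathcal E_n$, with equality at $\eta_k$. If $\eta_k\in\mathcal B$ and $\mathcal E_n(\eta_k)<\min_{\partial\mathcal B}\mathcal E_n$, its minimizer lies in the interior of $\mathcal B$, and
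\[
\mathcal E_n(\eta_{k+1})+n\mathsf D(\eta_{k+1},\eta_k)\le\mathcal E_n(\eta_k).
\]
So an orbit started in $\mathcal B'$ stays in $\mathcal B$, and $\eta_{k+1}-\eta_k\to0$. Moreover $\nabla\mathcal E_n(\eta_{k+1})=n(\nabla\Gamma(\eta_k)-\nabla\Gamma(\eta_{k+1}))\to0$. The orbit converges to the unique critical point of $\mathcal E_n$ in $\mathcal B$. At this point, the site approximations with natural parameters $\nabla\Gamma-\nabla\Gamma_i$ form an EP fixed point. \qed

\subsection{Proof of Proposition \ref{prop:mix}}

The sites are $l_i(x)=e^{-x^2/2}\cosh(y_ix)$, and A1 holds. The derivative $L'(x)=x-\E[y\tanh(xy)]$ is odd, is strictly convex on $(0,\infty)$, and vanishes at $x_0$. So the critical points of $L$ are $0$ and $\pm x_0$, with $L''(0)<0<L''(\pm x_0)$. This gives A2 and A3.

Take $f_i=e^{-T_ix^2/2}$ and $q=\N(0,v)$. The hybrid is then an equal mixture of $\N(\pm y_is_i,s_i)$, where $1/s_i=1/v-T_i+1$. Its variance equals $v$ when $s_i+y_i^2s_i^2=v$. This is equivalent to $T_i=T(y_i,v)$, where
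\[
T(y,v)=1-\frac{\sqrt{1+4y^2v}-1}{2v}.
\]
This function increases from $1-y^2$ to $1$ as $v$ goes from $0$ to $\infty$. The remaining fixed-point equation, $1/v=1+\sum_iT(y_i,v)$, thus has a unique root $v_n$.

We have $\E T(y,0^+)=-x_0^2<0$. Jensen's inequality, with $\E y^2=1+x_0^2$, gives $\E T(y,x_0^2)>0$. By monotonicity and the law of large numbers, $v_n$ converges to the root $v_\infty\in(0,x_0^2)$ of $\E T(y,\cdot)$.

The hybrids are even, and a computation of their fourth moments gives $A_i=\operatorname{diag}(0,-c_i)$ with $c_i=(y_i^2s_i^2/v_n)^2\in(0,1)$. The linearized undamped update therefore sets the first coordinate of $\theta_i$ to zero. It replaces the second coordinate $B_i$ by $-c_i\sum_{j\ne i}B_j$.

For classic EP, this is the Gauss--Seidel iteration for the positive definite matrix $\operatorname{diag}(1/c_i-1)+\mathbf 1\mathbf 1^T$, so its spectral radius is less than $1$. For parallel EP, the block of $J$ acting on the $B_i$ is similar to $\operatorname{diag}(c_i)-\sqrt c\sqrt c^{\,T}$, whose eigenvalues lie in $(-n,1)$. The damped sweep then has spectral radius less than $1$ whenever $\gamma\le2/(n+1)$. In both cases the fixed point is locally attracting.

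Finally, this fixed point has bounded mean and variance and is not modal, so the last claim follows from Theorem \ref{thm:main}(b). \qed

\end{document}
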